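# Disjunctive programming and the number of relaxations of a polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $P\subseteq\mathbb R^n$ be defined by $m$ inequalities and let $L$ be a full-dimensional polyhedron with $h$ facets. Conforti and Del Pia showed that the closed convex hull of the points of $P$ outside the interior of $L$ can be recovered from the relaxations of $P$ with $n(h-1)$ inequalities. We ask how many relaxations are needed if each may keep $q$ inequalities, $n(h-1)\le q\le m$. Fix $n\ge4$ and $h\ge2$, and let $\kappa=\lfloor (n-3)/2\rfloor h+\min\{h,\lfloor n/2\rfloor\}$. If $h\le n/2$, the worst-case number is $\Theta((m/q)^\kappa)$. If $h>n/2$, the same holds up to a factor $\log(2m/q)$, provided that $q\ge m^{1-\varepsilon}$ for some $\varepsilon=\varepsilon(n,h)>0$.

**Keywords** Mixed integer programming · Disjunctive programming · Polyhedral relaxations · Shallow cuttings

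**Mathematics Subject Classification** 90C11 · 90C57 · 52B05 · 52C45

## 1 Introduction

Let $P=\{x\in\mathbb R^n: Ax\le b\}$, let $L\subseteq\mathbb R^n$ be a full-dimensional polyhedron with $h\ge2$ facets, and write
$$P\backslash L:=\overline{\operatorname{conv}}(P-\operatorname{int}L),$$
where "$-$" is the set difference. We call the inequalities of $Ax\le b$ *rows*, and we write $\mathcal R^q(A,b)$ for the family of polyhedra defined by at most $q$ rows. A *$q$-cover* is a family $\mathcal F\subseteq\mathcal R^q(A,b)$ such that
$$P\backslash L=\bigcap_{R\in\mathcal F}R\backslash L .$$

**Theorem 1** [6] *The family $\mathcal R^{n(h-1)}(A,b)$ is an $n(h-1)$-cover.*

Conforti and Del Pia [6] also show that smaller relaxations do not suffice. This settles the size of the relaxations, but not their number, nor how fast the number drops when the size is allowed to grow.

Let $\nu(m,q)$ be the least integer such that a $q$-cover with at most $\nu(m,q)$ members exists for every $L$ as above and every system with at most $m$ rows. Throughout, $n$ and $h$ are fixed, and implied constants depend only on them. We prove the following.

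**Theorem 2** *Let $n\ge4$, $h\ge2$, $n(h-1)\le q\le m$, and*
$$\kappa=\Big\lfloor\frac{n-3}2\Big\rfloor h+\min\Big\{h,\Big\lfloor\frac n2\Big\rfloor\Big\}.$$

*(i) If $h\le n/2$, then $\nu(m,q)=\Theta((m/q)^\kappa)$. The lower bound holds for each single $L$.*

*(ii) If $h>n/2$ and $q\ge m^{1-\varepsilon}$, where $\varepsilon=1/(20\kappa^2)$, then*
$$\nu(m,q)=\Omega\big((m/q)^\kappa\big)\qquad\text{and}\qquad \nu(m,q)=O\big((m/q)^\kappa\log(2m/q)\big).$$

The upper bounds are proved in Sect. 2, and the examples are constructed in Sect. 3.

The question comes from mixed integer programming. If no point of $\operatorname{int}L$ meets the integrality requirements, the inequalities valid for $P\backslash L$ are disjunctive cuts in the sense of Balas [3]. Suppose that a cut-generating program can hold only a fraction $1/s$ of the rows. By grouping the rows into blocks, one deduces from Theorem 1 that $O(s^{n(h-1)})$ choices of rows give all of $P\backslash L$. In its range, Theorem 2 replaces $n(h-1)$ by the smaller exponent $\kappa$ and shows that no further reduction is possible. Each of the first $\lfloor n/2\rfloor$ facets of $L$ contributes $\lfloor (n-1)/2\rfloor$ to the exponent, and each later facet contributes one less.

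Part (ii) is not explained by the number of facets of $P\backslash L$. By two applications of the Upper Bound Theorem, $P\backslash L$ is defined by $O(m^{\lfloor n/2\rfloor^2})$ inequalities. This exponent does not depend on $h$, whereas $\kappa$ grows linearly with $h$ for $n\ge5$. The same estimate, with Theorem 1 and Helly's theorem, gives $\nu(m,q)=O(m^{\lfloor n/2\rfloor^2})$. So some lower restriction on $q$ is necessary in (ii) when $n\ge5$ and $h$ is large. We do not know the best value of $\varepsilon$, or whether the logarithm is needed.

Earlier work concerns mainly the size of the relaxations. Andersen, Cornuéjols and Li [2] show that basic relaxations suffice when $L$ is a split. Dash, Günlük and Molinaro [8] show that they do not suffice for cross cuts, and Balas and Kis [4] characterize the lift-and-project cuts that they yield. The closest lower bounds count facets in growing dimension [7,9]. In particular, Conforti, Di Summa and Faenza [7] give a polytope with $O(n^2)$ rows and a split for which $P\backslash L$ has $n^{\Omega(n)}$ facets. We are not aware of earlier results on the trade-off between size and number.

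Our upper bounds rest on Matoušek's shallow cuttings [11]. The building block of our examples is a polyhedron with a large shadow, in the spirit of the deformed products of Amenta and Ziegler [1]. The last step in the proof of Lemma 5 is a big-M construction similar to one in [7]. The sampling step in Lemma 6 follows an idea of Katz and Trevisan [10]; see also [5].

## 2 Proof of the upper bounds

We set
$$r=\lfloor (n-1)/2\rfloor,\qquad k=\min\{h,\lfloor n/2\rfloor\},\qquad\text{so that}\quad\kappa=(r-1)h+k .$$
Let $L=\{x: c^ix\le\delta^i,\ i=1,\dots,h\}$, with facets $F_i$ and hyperplanes $H_i=\{x: c^ix=\delta^i\}$. A set of rows *implies an inequality on $H_i$* if the inequality holds at all points of $H_i$ that satisfy these rows. An inequality and a set are *in conflict* if the inequality is not valid for the set.

We use the $\varepsilon$-net theorem [12, Chap. 10]: for a set system of VC-dimension $D\ge1$ on a finite probability space and $s\ge1$, some $O(Ds\log 2s)$ elements meet every member of measure at least $1/s$. We also use the shallow cutting lemma.

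**Lemma 1** [11] *Let $d$ be fixed. Consider $t$ hyperplanes in general position in $\mathbb R^d$, a point $o$ on none of them, and $1\le s\le t$. The points separated from $o$ by at most $t/s$ hyperplanes can be covered by $O(s^{\lfloor d/2\rfloor})$ possibly unbounded simplices, the interior of each meeting at most $t/s$ hyperplanes.*

We call a polytope with $O(1)$ vertices a *cell*.

**Corollary 1** *Let $X\subseteq\mathbb R^d$ be finite, let $s\ge1$, and let $\mu$ be a probability measure on a finite list of linear inequalities. Assume that the inequalities violated by any one point of $X$ have measure $O(1/s)$. Then $X$ is covered by $O(s^{\lfloor d/2\rfloor})$ cells, each in conflict with inequalities of measure $O(1/s)$.*

*Proof* By repeating inequalities we may assume that $\mu$ is uniform on $t\ge s$ inequalities, at the cost of a factor 2 in all measures. Replacing $s$ by $\max\{1,s/C\}$ for a constant $C$, we may assume that any two points of $X$ disagree on at most $t/s$ inequalities.

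Increase the right-hand sides slightly and perturb the hyperplanes into general position, so that they avoid $X$ and each point of $X$ violates the same inequalities as before. Apply Lemma 1 with $o\in X$, keep the simplices that meet $X$, and intersect them with a fixed box containing $X$. If a resulting cell contains $x\in X$, then an inequality in conflict with it is violated by $x$, or its hyperplane meets the interior of the simplex. There are $O(t/s)$ such inequalities.

Finally, let the perturbation tend to zero along a sequence for which the vertices of the cells converge. The limit cells cover $X$, and a conflict in the limit is also present in all late terms of the sequence. □

The set $P\backslash L$ is a polyhedron [3]. Fix finitely many inequalities, none of them valid for $P$, that define $P\backslash L$ together with the rows. We call them *cuts*. Every cut is valid for every $P\cap H_i$, since $H_i\cap\operatorname{int}L=\emptyset$.

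**Lemma 2** *If the rows of a relaxation $R$ imply a cut on each $H_i$, then the cut is valid for $R\backslash L$.*

*Proof* Some $x\in P$ violates the cut, and necessarily $x\in\operatorname{int}L$. Suppose that $y\in R-\operatorname{int}L$ violates it too. Then the segment $[x,y]$ meets the boundary of $L$ in a point of some $R\cap H_i$ that violates the cut, a contradiction. □

**Lemma 3** *Let $C$ be a nonempty convex set in which a finite linear system $f_j(x)\le0$, $j\in J$, has no solution. Then there is $y\in C$ such that the inequalities violated by $y$ have no common solution in $C$.*

*Proof* We may assume that $J$ is minimal. For each $j$ choose $y^j\in C$ satisfying all inequalities except the $j$th. Let $y$ minimize $\max_jf_j$ over $\operatorname{conv}\{y^j: j\in J\}$, and let $\theta>0$ be the minimum. If $f_j(y)<\theta$ for some $j$, a small step from $y$ towards $y^j$ makes all the functions smaller than $\theta$. Hence $y$ violates every inequality of $J$. □

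We now prove the upper bounds of Theorem 2. By adding trivial rows, we assume that there are exactly $m$. Since $\lceil m/q\rceil$ relaxations contain all the rows, Lemma 2 reduces the task to finding few sets of at most $q$ rows such that each cut is implied by one of these sets on all of $H_1,\dots,H_h$.

Let $s=C_0m/q$, where $C_0$ is a large constant. We may assume that $q$ is at least a constant $q_0$, large in terms of $C_0$. Indeed, by Theorem 1, a relaxation with at most $q_0$ rows can be replaced by $2^{q_0}$ relaxations with at most $n(h-1)$ rows. In particular $s\le m$.

*Proof of the upper bound in (i)* We show that for each $i$ there are $O(s^r)$ sets of $O(m/s)$ rows such that every cut is implied on $H_i$ by one of them. The unions of one set for each $i$ are then $O(s^{rh})=O(s^\kappa)$ sets of at most $q$ rows.

If $P\cap H_i=\emptyset$, a single set of at most $n$ rows works, by Helly's theorem. Otherwise identify $H_i$ with $\mathbb R^{n-1}$ and write the rows there as $A'y\le b'$. Choose a generic $b''\ge b'$ close to $b'$. No point satisfies more than $n-1$ inequalities of $A'y\le b''$ at equality.

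For each cut, maximize its left-hand side subject to $A'y\le b''$. Let $y$ be an optimal solution and $z$ an optimal vertex of the dual. There are finitely many cuts and dual vertices, so $z$ is also optimal for $b'$ when $b''$ is close enough. By complementary slackness, the rows whose perturbed versions are tight at $y$ imply the cut on $H_i$.

Let $X$ be the set of these points $y$. Decrease $b''$ slightly, so that each point of $X$ violates exactly the inequalities that were tight at it. Apply Corollary 1 to this system with the uniform measure. For each cell, take the rows whose perturbed versions are in conflict with it. These are the required sets. □

*Proof of the upper bound in (ii)* For a cell $T$, let $I(T)$ be the set of rows in conflict with $T$. A *scheme* consists, for each $i$, of a set $J_i$ of $O(s\log2s)$ rows and of $O(s^r)$ cells $T\subseteq H_i$ with $|I(T)|=O(m/s)$, such that:

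(∗) For every cut and every $i$, the cut is implied on $H_i$ either by $J_i$, or by $J_i\cup I(T)$ for one of the cells $T\subseteq H_i$ in conflict with the cut.

A cut is *light* for a scheme if it is in conflict with at most $C_1s^{r-1}$ of its cells, where $C_1$ is a large constant.

We first show that for every probability measure $\mu$ on the cuts there is a scheme whose light cuts have measure at least $1/2$. For any list of inequalities, the sublists violated by single points form a set system of bounded VC-dimension. So there are $O(s\log2s)$ rows and cuts such that any point satisfying them violates at most $m/s$ rows, and cuts of measure at most $1/s$. Each selected cut is implied on $H_i$ by at most $n$ rows, by Helly's theorem. Let $J_i$ consist of these rows and the selected rows, and let $Z_i$ be the set of points of $H_i$ satisfying $J_i$.

For each cut not valid for $Z_i$, apply Lemma 3 to the rows and to the set of points of $Z_i$ violating the cut. We obtain a point $y\in Z_i$ that violates the cut, such that $J_i$ and the rows violated by $y$ imply the cut on $H_i$. Apply Corollary 1 in $H_i$ to these points, with the average of $\mu$ and the uniform measure on the rows. This gives a scheme in which each cell is in conflict with cuts of measure $O(1/s)$. A random cut is therefore in conflict with $O(s^{r-1})$ cells on average, and Markov's inequality proves the claim.

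Next we show that there are $O(\log2s)$ schemes such that every cut is light for one of them. There are finitely many possible sets of light cuts. By the minimax theorem, there is a finitely supported distribution on schemes under which each cut is light with probability at least $1/2$.

Associate with each cut the set of schemes for which it is light. Given $t$ schemes, the lightness of $ax\le\beta$ for each of them is determined by the signs of $aw-\beta$ at the $O(ts^r)$ vertices $w$ of their cells. There are $O((ts^r)^{n+1})$ such sign patterns. Hence this set system has VC-dimension $O(\log2s)$, and a $1/2$-net gives the required schemes.

It remains to treat the light cuts of one scheme. For each of its cells and each vertex $w$ of that cell, regard $aw\le\beta$ as an inequality in the variables $(a,\beta)$. Add trivial inequalities so that the list has length $\Theta(s^r)$. A light cut, viewed as a point $(a,\beta)$, violates a fraction $O(1/s)$ of the list.

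After scaling, each cut lies on one of the $2n+2$ facets of $[-1,1]^{n+1}$. Apply Corollary 1 with $d=n$ on each of these facets. This divides the light cuts into $O(s^{\lfloor n/2\rfloor})$ groups, such that only $O(s^{r-1})$ cells of the scheme are in conflict with some cut of a given group.

For each group, choose for each $i$ at most one of these cells $T_i\subseteq H_i$, and take the union of all the sets $J_i$ and $I(T_i)$. By (∗), every light cut is implied on all the $H_i$ by one such union. The number of unions is $O(s^{\lfloor n/2\rfloor+(r-1)h})=O(s^\kappa)$. Each has $O(s\log2s+m/s)$ rows, which is at most $q$ because $q\ge m^{2/3}$ and $C_0,q_0$ are large. □

## 3 Proof of the lower bounds

The lower bounds are trivial for bounded $m$, so we assume that $m$ is large. We first describe a building block, and then a way to place such blocks in the facets of $L$.

A *chain of depth $\rho$* in $\mathbb R^d$, $d\in\{1,2\}$, consists of a box $W_0\ni0$ and finite sets $\Gamma_1,\dots,\Gamma_\rho$, each with at least two points. Let $W_j$ be the smallest box containing $W_{j-1}+\Gamma_j$. We require
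$$|\gamma-\gamma'|>3\operatorname{diam}W_{j-1}\qquad\text{for distinct }\gamma,\gamma'\in\Gamma_j. \tag{1}$$

The system of the chain has variables $u_j\in\operatorname{span}(\Gamma_1\cup\dots\cup\Gamma_j)$ and $v_j\in\mathbb R$, for $j=1,\dots,\rho$. Put $u_0=0$, $v_0=0$, and
$$D_j(\tau)=v_j-2\tau\cdot u_j+|\tau|^2\qquad(\tau\in\mathbb R^d).$$
For every $j$ and every $\gamma\in\Gamma_j$, the system contains the linear inequalities
$$D_j(w'+\gamma)\ge D_{j-1}(w')\qquad\text{for all vertices }w'\text{ of }W_{j-1}. \tag{2}$$
These are at most four inequalities, and we call them the *class* $(j,\gamma)$.

**Lemma 4** *Let $\tau=w+\gamma_1+\dots+\gamma_\rho$, with $w\in W_0$ and $\gamma_j\in\Gamma_j$.*

*(a) The minimum of $D_\rho(\tau)$ subject to (2) is $|w|^2$. If $d=1$ and $W_0=\{0\}$, it is attained at two solutions with different values of $u_\rho$.*

*(b) For each $j$ there is a point with $D_\rho(\tau)<0$ that satisfies all inequalities (2) outside the class $(j,\gamma_j)$.*

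*Proof* The difference of the two sides of (2) is affine in $w'$, so (2) extends to all $w'\in W_{j-1}$. Applying it to the partial sums of $\tau$ gives $D_\rho(\tau)\ge D_0(w)=|w|^2$.

Let $t_j=\gamma_1+\dots+\gamma_j$, and let $y$ be the point with $u_j=t_j$ and $v_j=|t_j|^2$. At $y$ we have $D_j(\tau')=|t_j-\tau'|^2$ for every $\tau'$, so $D_\rho(\tau)=|w|^2$. With $\Delta=\gamma_j-\gamma$, the slack of (2) at $y$ is
$$|\Delta|^2+2\Delta\cdot(t_{j-1}-w').$$
It is zero if $\gamma=\gamma_j$. Otherwise, by (1), it is larger than $(\operatorname{diam}W_{j-1})^2\ge|w|^2$. Thus $y$ attains the minimum.

If $d=1$ and $W_0=\{0\}$, add $\theta$ to $u_j$ and $2\theta t_j$ to $v_j$, for all $j\ge1$. This leaves $D_\rho(\tau)$ unchanged and changes the slack of (2) by $2\theta\Delta$. For small $\theta\ne0$ we obtain a second minimizer.

For (b), take a number larger than $|w|^2$ and smaller than all the positive slacks at $y$, and subtract it from the coordinates $v_j,\dots,v_\rho$ of $y$. Only the slacks of level $j$ change, and $D_\rho(\tau)$ becomes negative. □

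A *term* is a system in $\mathbb R^{n-1}$ formed by the systems of some chains, on disjoint sets of variables, and by upper and lower bounds on all $n-1$ variables. We always take the bounds wide enough to contain the finitely many points of Lemma 4 that we use. Variables that belong to no chain are set to zero in these points.

**Lemma 5** *Let $g\le h$. For $i=1,\dots,g$, let $\Sigma_i$ be a system defining a nonempty polytope $Q_i\subseteq\mathbb R^{n-1}$, and let $\pi_i:\mathbb R^{n-1}\to\mathbb R^n$ be affine. Assume that $K=\operatorname{conv}\bigcup_i\pi_i(Q_i)$ is full-dimensional. Then there are a finite set $Y\subseteq\mathbb R^{n-1}$ and $\eta>0$ with the following property.*

*Suppose that $L$ admits affine bijections $\varphi_i:\mathbb R^{n-1}\to H_i$, $i\le g$, with*
$$\varphi_i(y)\in\operatorname{relint}F_i\quad\text{and}\quad|\varphi_i(y)-\pi_i(y)|<\eta\qquad\text{for all }y\in Y. \tag{3}$$
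*Then there is a system $Ax\le b$, with one row for each inequality of each $\Sigma_i$ and $h$ further rows, such that the following holds. For each facet-defining inequality $f\ge0$ of $K$, every $q$-cover has a member $R$ such that, for all $i$, the inequalities of $\Sigma_i$ corresponding to rows of $R$ imply $f\circ\pi_i\ge0$.*

We say that such an $R$ *serves* $f$.

*Proof* For each facet $f\ge0$, each $i$, and each subsystem of $\Sigma_i$ that does not imply $f\circ\pi_i\ge0$, choose a solution $y$ of the subsystem with $f(\pi_i(y))<0$. Call $(i,y)$ a witness for $f$. Let $Y$ consist of all these points and of the vertices of the $Q_i$.

A point in the relative interior of the facet lies in the interior of $\operatorname{conv}(K\cup\{\pi_i(y)\})$, for every witness $(i,y)$ for $f$. Hence some point $x_f\notin K$ lies in all these interiors. Let $K'=\operatorname{conv}\bigcup_i\varphi_i(Q_i)$. If $\eta$ is small enough, (3) gives
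$$x_f\notin K',\qquad x_f\in\operatorname{conv}(K'\cup\{\varphi_i(y)\})\quad\text{for every witness }(i,y)\text{ for }f. \tag{4}$$

We now define the rows. Take $c^ix\le\delta^i$ for $i\le g$, and $c^ix\le\delta^i-1/\Lambda$ for $i>g$. For each inequality $\psi(y)\le0$ of $\Sigma_i$, extend $\psi\circ\varphi_i^{-1}$ to an affine function $\tilde\psi$ on $\mathbb R^n$, and take the row
$$\tilde\psi(x)+\Lambda(c^ix-\delta^i)\le0 .$$
The points of $\varphi_i(Y)$ satisfy $c^jx<\delta^j$ for $j\ne i$. So, for large $\Lambda$, they satisfy all rows that do not come from $\Sigma_i$. It follows that $P-\operatorname{int}L=\bigcup_i\varphi_i(Q_i)$, and thus $P\backslash L=K'$.

By (4), every $q$-cover has a member $R$ with $x_f\notin R\backslash L$. If $R$ did not serve $f$, some witness would satisfy $\varphi_i(y)\in R-\operatorname{int}L$. Then (4) would give $x_f\in R\backslash L$, a contradiction. □

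### 3.1 A construction for every $L$

We show that for every $L$ there is a system with at most $m$ rows whose $q$-covers have $\Omega((m/q)^{rk})$ members. Since $rk=\kappa$ when $h\le n/2$ or $n=4$, this proves the lower bound in those cases.

We have $k\le n-k\le rk$. Hence we can assign $n-k$ chains to $k$ terms, and choose their depths, so that the depths in each term add up to $r$. Let $i(p)$ be the term of chain $p$. Each chain has $d=1$, $W_0=\{0\}$ and
$$\Gamma_j=(4M)^{j-1}\{0,\dots,M-1\},$$
so (1) holds. The chains of a term use $2r\le n-1$ variables. There are $O(M)$ inequalities in total, so we can take $M=\Omega(m)$.

Identify $\mathbb R^n$ with $\{(\lambda,U,V)\in\mathbb R^k\times\mathbb R^{n-k}\times\mathbb R:\sum_i\lambda_i=1\}$. The map $\pi_i$ is defined as follows:

- $\lambda$ is the unit vector $e^i$;
- $U_p$ is the last $u$-variable of chain $p$ if $i(p)=i$, and $0$ otherwise;
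- $V$ is the sum of the last $v$-variables of the chains of term $i$.

Choose one element from each of the $rk$ sets $\Gamma_j$, and let $\tau_p$ be the sum of the elements chosen in chain $p$. Define
$$f_\tau=V-2\sum_p\tau_pU_p+\sum_p\tau_p^2\lambda_{i(p)} .$$
Then $f_\tau\circ\pi_i$ is the sum of the functions $D_\rho(\tau_p)$ over the chains of term $i$. By Lemma 4(a), $f_\tau\ge0$ is valid for $K$. The same lemma gives one tight point for each term, and for each chain $p$ a further tight point in which only $U_p$ and $V$ change. These $n$ points are affinely independent. Different choices give different hyperplanes, so $K$ is full-dimensional and the $f_\tau$ define $M^{rk}$ facets.

Suppose that Lemma 5 applies. By Lemma 4(b), a relaxation that serves $f_\tau$ has a row in each of the $rk$ chosen classes. Thus a relaxation with at most $q$ rows serves at most $q^{rk}$ of these facets, and every $q$-cover has at least $(M/q)^{rk}$ members.

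It remains to verify (3). The problem is affinely invariant, so it suffices to do this for an affine image of $L$. Choose, one at a time, $n$ affinely independent points
$$o_i\in\operatorname{relint}F_i\quad(i\le k),\qquad o_{i(p)}+a_p\in\operatorname{relint}F_{i(p)}\quad(p\le n-k).$$
Let $zx=z_0$ be the hyperplane through them. It contains $o_i$, and it differs from $H_i$ because $k\ge2$ and $o_j\notin H_i$ for $j\ne i$. So there is a vector $g_i$ parallel to $H_i$ with $zg_i=1$.

For $\zeta>0$, define affine coordinates $\Theta(x)=(\lambda,U,V)$ by
$$x=\sum_i\lambda_io_i+\zeta\sum_pU_pa_p+\zeta^2Vg_1,\qquad\sum_i\lambda_i=1.$$
Let $\Psi_i$ be a linear isomorphism from $\mathbb R^{n-1}$ onto the linear space parallel to $H_i$. Writing $\pi_i(y)=(e^i,U(y),V(y))$, set
$$\varphi_i(y)=o_i+\zeta\sum_pU_p(y)a_p+\zeta^2V(y)g_i+\zeta^3\Psi_i(y)\in H_i .$$
The determinant of this map is a nonzero polynomial in $\zeta$. Hence for small $\zeta$ it is a bijection onto $H_i$, and it sends $Y$ into $\operatorname{relint}F_i$. Since $z(g_i-g_1)=0$, we have $\Theta\circ\varphi_i\to\pi_i$ as $\zeta\to0$. Thus (3) holds for $\Theta(L)$ and the maps $\Theta\circ\varphi_i$. □

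### 3.2 A construction for $h>n/2$

Now let $n\ge5$ and $h>k=\lfloor n/2\rfloor$, so that $r\ge2$. Here $L$ will depend on $m$ and $q$. As before, $k$ terms produce a large family of facets. Each of the other $h-k$ terms forces $r-1$ more rows into every relaxation that serves such a facet. Random shifts will make all these rows nearly independent of each other.

Let $N$ be a large integer and $B=100N$. The facets are indexed by arrays
$$\omega=(x^i_l:\ 1\le i\le k,\ 0\le l\le 2r-1)$$
of digits in $\{0,\dots,N-1\}$. Set
$$\tau_i=\sum_{l=0}^{2r-1}x^i_lB^{l-1}\quad(i\ne2),\qquad \tau_2=x^2_{2r-1}B^{2r-1}+\sum_{l=0}^{2r-2}x^2_lB^{l-2r+1}.$$

For $i\le k$, term $i$ is one chain of depth $r$, with $d=1$ and $W_0=\{0\}$. Its set $\Gamma_j$ consists of the possible contributions to $\tau_i$ of the pair of digits
$$(x^i_{2j-2},\,x^i_{2j-1}),\qquad j=1,\dots,r. \tag{5}$$
Distinct points of $\Gamma_j$ differ by at least the weight of the digit $x^i_{2j-2}$, and $\operatorname{diam}W_{j-1}$ is less than $1/100$ of that weight. So (1) holds.

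We turn to the terms $i>k$. The *key* of $\omega$ is $\alpha=(x^1_{2r-1},x^2_{2r-1})$. To each key we assign a *shift*
$$\sigma(\alpha)=(\sigma^i_l:\ k<i\le h,\ 1\le l\le2r-2)$$
with entries in $\{0,\dots,N-1\}$, to be chosen in Lemma 6. Put $z^i_l=x^1_l+\sigma^i_l$. For each $i>k$ we have $(\tau_1,\tau_2)=w+\gamma_1+\dots+\gamma_r$, where
$$\begin{aligned}
w&=\big(x^1_0/B,\ \tau_2-x^2_{2r-1}B^{2r-1}\big)\in[0,1/100]^2,\\
\gamma_j&=\big(z^i_{2j-1}B^{2j-2}+z^i_{2j}B^{2j-1},\ 0\big)\qquad(j<r),\\
\gamma_r&=\Big(x^1_{2r-1}B^{2r-2}-\sum_{l=1}^{2r-2}\sigma^i_lB^{l-1},\ x^2_{2r-1}B^{2r-1}\Big).
\end{aligned}$$
Let $E$ be the identity on $\mathbb R^2$ if $n$ is even, and the sum of the two coordinates if $n$ is odd. Term $i$ is the chain with $W_0=E([0,1/100]^2)$ and with $\Gamma_j$ the set of values of $E\gamma_j$. The set $\Gamma_r$ has one point for each key. For $j<r$, the points of $\Gamma_j$ correspond to the values of the pair
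$$(z^i_{2j-1},\,z^i_{2j}),\qquad j=1,\dots,r-1. \tag{6}$$
Distinct points of $\Gamma_j$ are at distance at least $B^{2j-2}/2$, while $\operatorname{diam}W_{j-1}<B^{2j-2}/20$. So (1) holds.

Each $u_j$ ranges over a line, except that $u_r$ ranges over $\mathbb R^2$ when $n$ is even. The chain therefore has exactly $n-1$ variables. The $h$ terms have $O(N^2)$ inequalities in total, so we can choose $N$ with $N^2=\Omega(m)$ and $N^2\le m$.

Identify $\mathbb R^n$ with $\{(\lambda,U,V)\in\mathbb R^{n-k}\times\mathbb R^k\times\mathbb R:\sum_i\lambda_i=1\}$. For $i\le k$ let $\pi_i(y)=(e^i,u_re^i,v_r)$. Put $\xi=E(\tau_1,\tau_2)$ and
$$f^0_\omega=V-2\sum_{i\le k}\tau_iU_i+\sum_{i\le k}\tau_i^2\lambda_i .$$
We define $f_\omega$, and $\pi_i$ for $i>k$, according to the parity of $n$.

- If $n=2k$, let $f_\omega=f^0_\omega$ and $\pi_i(y)=\frac12\big(e^1+e^2,(u_r,0,\dots,0),v_r\big)$, where $u_r$ fills two coordinates. Then $f_\omega\circ\pi_i=\frac12D_r(\xi)$.
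- If $n=2k+1$, let $f_\omega=f^0_\omega+(\xi^2-(Ew)^2)\lambda_{k+1}$ and $\pi_i(y)=\big(e^{k+1},(u_r,u_r,0,\dots,0),v_r\big)$. Then $f_\omega\circ\pi_i=D_r(\xi)-(Ew)^2$.

In both cases $f_\omega\circ\pi_i=D_r(\tau_i)$ for $i\le k$. By Lemma 4(a), $f_\omega\ge0$ is valid for $K$. Each of the first $k$ terms gives two tight points, and for odd $n$ term $k+1$ gives one more. These $n$ points are affinely independent. As before, $K$ is full-dimensional and the $f_\omega$ define distinct facets.

We next construct $L$. The $\lambda$-space has dimension $n-k-1\ge2$, and the $\lambda$-component of each $\pi_i$ is a fixed point on the boundary of the standard simplex. Approximate the simplex by a strictly convex body, and choose distinct points $o_1,\dots,o_h$ on its boundary close to these fixed points. Supporting half-spaces at the $o_i$ define a polyhedron $L'$ with $h$ facets, and $o_i$ lies in the relative interior of the $i$th one.

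Let $L=L'\times\mathbb R^{k+1}$. Obtain $\varphi_i$ from $\pi_i$ by replacing the $\lambda$-component by $o_i$ and adding $\zeta\Psi_i(y)$, with $\Psi_i$ as in Sect. 3.1. For a close enough approximation and small $\zeta>0$, the $\varphi_i$ are bijections satisfying (3). So Lemma 5 applies.

Call the pairs (5) and (6) the *labels* of $\omega$. There are $rk+(r-1)(h-k)=\kappa$ labels, each with values in $\{0,\dots,2N-1\}^2$. Given $R\in\mathcal R^q(A,b)$, let $S_t$ be the set of values of the $t$th label whose class contains a row of $R$. Then $|S_t|\le q$. By Lemma 4(b), if $R$ serves $f_\omega$, then the $t$th label of $\omega$ lies in $S_t$ for every $t$.

**Lemma 6** *For large $N$ and any $q$, the shifts can be chosen so that the following holds. For all $S=(S_1,\dots,S_\kappa)$ with $S_t\subseteq\{0,\dots,2N-1\}^2$ and $|S_t|\le q$, the fraction of arrays $\omega$ whose $t$th label lies in $S_t$ for every $t$ is at most*
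$$(q/N^2)^\kappa+3N^{-1/(10\kappa)}.$$

*Proof* We use the bounded differences inequality [13]. If changing the $j$th of several independent variables changes a function by at most $c_j$, then the function deviates from its mean by more than $a$ with probability at most $2\exp(-2a^2/\sum_jc_j^2)$.

Put $\eta=N^{-1/(10\kappa)}$ and $\theta=N^{-1/(4\kappa)}$. For a key $\alpha$ and a shift $\sigma$, let $G_S(\alpha,\sigma)$ be the fraction of the arrays with key $\alpha$ whose labels, computed with $\sigma$, all lie in their sets.

We first approximate all the functions $G_S$ by few of them. Form $S'$ by keeping each element of each $S_t$ independently with probability $\theta$. The mean of $G_{S'}(\alpha,\sigma)$ is $\theta^\kappa G_S(\alpha,\sigma)$.

Every label involves a digit outside the key. So, for fixed $\alpha$ and $\sigma$, a label takes any given value on at most a fraction $1/N$ of the arrays. The effect of keeping one element is at most the fraction of arrays on which its label takes that value, and therefore $\sum_jc_j^2\le\kappa/N$. It follows that
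$$|\theta^{-\kappa}G_{S'}(\alpha,\sigma)-G_S(\alpha,\sigma)|\le\eta \tag{7}$$
fails with probability at most $2\exp(-2\eta^2\theta^{2\kappa}N/\kappa)\le2\exp(-2N^{1/4}/\kappa)$.

The number of pairs $(\alpha,\sigma)$ is polynomial in $N$. With probability at least $1/2$, the sets of $S'$ have at most $8\kappa\theta N^2$ elements in total. Hence some $S'$ of this size satisfies (7) for all pairs. There are $\exp(O(\theta N^2\log N))$ possible $S'$. For each one that arises, select one tuple $S$ from which it arises. Then every $G_S$ is everywhere within $2\eta$ of the function of a selected tuple.

Now choose the $N^2$ shifts $\sigma(\alpha)$ independently and uniformly. The fraction in the statement is
$$N^{-2}\sum_\alpha G_S(\alpha,\sigma(\alpha)).$$
Its mean is at most $(q/N^2)^\kappa$. Indeed, for a uniform $\omega$ the labels (5) are independent and each is uniform on $N^2$ values. Given $\omega$, the same is true of the labels (6), since they use disjoint entries of the shift.

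For a fixed $S$, the fraction exceeds its mean by more than $\eta$ with probability at most $2\exp(-2\eta^2N^2)$. Since $\theta\log N=o(\eta^2)$, some choice of shifts avoids this event for all selected tuples. The bound for all $S$ follows. □

We can now conclude the proof of Theorem 2. Since $q\ge m^{1-\varepsilon}\ge N^{2(1-\varepsilon)}$ and $\varepsilon=1/(20\kappa^2)$, we have $(q/N^2)^\kappa\ge N^{-1/(10\kappa)}$. With the shifts of Lemma 6, a relaxation in $\mathcal R^q(A,b)$ therefore serves at most a fraction $4(q/N^2)^\kappa$ of the facets $f_\omega$. By Lemma 5, every $q$-cover has at least
$$\tfrac14(N^2/q)^\kappa=\Omega\big((m/q)^\kappa\big)$$
members. □

## References

1. Amenta, N., Ziegler, G.M.: Deformed products and maximal shadows of polytopes. Contemp. Math. **223**, 57–90 (1999)
2. Andersen, K., Cornuéjols, G., Li, Y.: Split closure and intersection cuts. Math. Program. **102**, 457–493 (2005)
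3. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. **89**, 3–44 (1998)
4. Balas, E., Kis, T.: On the relationship between standard intersection cuts, lift-and-project cuts, and generalized intersection cuts. Math. Program. **160**, 85–114 (2016)
5. Briët, J., Gopi, S.: Gaussian width bounds with applications to arithmetic progressions in random settings. Int. Math. Res. Not. (2020)
6. Conforti, M., Del Pia, A.: Disjunctive programming and relaxations of polyhedra. Math. Program. **144**, 307–314 (2014)
7. Conforti, M., Di Summa, M., Faenza, Y.: Balas formulation for the union of polytopes is optimal. arXiv:1711.00891 (2017)
8. Dash, S., Günlük, O., Molinaro, M.: On the relative strength of different generalizations of split cuts. Discrete Optim. **16**, 36–50 (2015)
9. Hildebrand, R., Oertel, T., Weismantel, R.: Note on the complexity of the mixed-integer hull of a polyhedron. arXiv:1412.2520 (2014)
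10. Katz, J., Trevisan, L.: On the efficiency of local decoding procedures for error-correcting codes. In: Proceedings of STOC 2000, pp. 80–86 (2000)
11. Matoušek, J.: Reporting points in halfspaces. Comput. Geom. **2**, 169–186 (1992)
12. Matoušek, J.: Lectures on Discrete Geometry. Springer, New York (2002)
13. McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics, pp. 148–188. Cambridge University Press (1989)
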